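# On the Trainability of Regular Modal Tasks with Rewards, Simulators, and Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

A modal task rewards an agent for what it is able to do, and not only for what it does. Ordinary Markovian rewards generally cannot express such tasks in unknown environments. We ask whether any training signal can. We allow arbitrary mechanisms that watch the agent, question it, and pay it a bounded amount, without knowing the dynamics. A task is *trainable* if nearly optimal pay forces nearly optimal behaviour, with a margin that is independent of the size of the finite environment. We characterise trainability for *regular* modal rewards, meaning those that are state-based, bounded, bisimulation-invariant, and uniformly continuous in the dynamics. From a single trajectory, such a task is trainable if and only if its optimal value never falls when the agent gains options or information. Scalar Markovian rewards on a finite, environment-independent state augmentation then suffice. With boundedly many simulator calls, only the condition on options remains. With a zero-sum critic, every regular task is trainable. When a condition fails, we determine the unavoidable regret up to a factor of $1/(1-\gamma)$. In particular, a bonus for being able to return home is trainable, whereas a penalty for being able to reach an unsafe state is not trainable by any single-agent mechanism in this model.

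## 1 Introduction

Much of what we want from a reinforcement learning (RL) agent concerns its abilities. A robot should remain able to get back to its charger. A software agent should not put itself in a position from which it could do serious damage. Skalse and Abate (2023) call these *modal* tasks, and model them by rewards that depend on the transition function. They observe that, outside vacuous cases, no ordinary reward is equivalent to a modal reward in all environments.

This leaves the practical question open, because a designer is not confined to rewards on the original states. She can interrupt the agent and request a demonstration, pay it a bounty for disclosing an ability, or consult a simulator. Which modal tasks can be trained by *some* scheme of this kind, when the agent comes to know the environment and the designer does not? We give necessary and sufficient conditions. Throughout, modal rewards are state-based, bounded, bisimulation-invariant and uniformly continuous. A scheme must work in all finite environments, with incentives that do not vanish as the environment grows.

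In Section 3, we define what it means for an agent to gain options or information. We show that the largest amount by which such a gain can lower a function is exactly twice its distance from a class of functions that can be checked by demonstration.

In Section 4, we consider mechanisms that see a single trajectory. A task is trainable if and only if neither options nor information can lower its optimal value. Whenever any mechanism succeeds, so does a scalar Markovian reward combined with a finite automaton that issues random requests.

In Section 5, we give the mechanism boundedly many simulator calls. This removes the condition on information, but not the condition on options. The latter obstruction survives bounties, full observation, and Lipschitz multi-objective or risk-sensitive criteria.

In Section 6, we show that a critic with the opposite payoff makes every regular task trainable. Section 7 discusses limitations and related work. All proofs are in Appendix A.

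## 2 Preliminaries

Fix a finite set of *labels* $\Sigma$, which is the vocabulary in which tasks are stated, and a discount $\gamma\in(0,1)$. An *environment* $E=\langle S,A,L,\tau\rangle$ has a finite state set $S$, finite non-empty action sets $A(s)$, a labelling $L:S\to\Sigma$, and transition distributions $\tau(s,a)\in\Delta(S)$. Policies may be randomised and history-dependent.

A *situation* is a pair $(s,E)$. For a function $f$ on situations, we write $f(\mu,E)=\mathbb E_{s\sim\mu}f(s,E)$ and $\operatorname{osc}f=\sup f-\inf f$. Distances between functions are in the supremum norm over all situations. We define
$$\Diamond f(s,E)=\max_{a\in A(s)}f(\tau(s,a),E).$$

A *morphism* from $E$ to $E'$ is a label-preserving map $\kappa:S\to S'$ such that, for every $s$, the images under $\kappa$ of the distributions $\tau(s,\cdot)$ have the same convex hull as the distributions $\tau'(\kappa s,\cdot)$. If $E$ and $E'$ differ only in their transition functions, let $d_n(\mu,E;\mu',E')$ be the supremum, over policies, of the total variation distance between the two laws of $(s_0,a_0,\dots,s_n)$.

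**Definition 1.** A bounded function $f$ on situations is **regular** if it is

1. *invariant*: $f(s,E)=f(\kappa s,E')$ for every morphism $\kappa$; and
2. *uniformly continuous*: for every $\varepsilon>0$ there are $n$ and $\eta>0$ such that $d_n(s,E;s,E')\le\eta$ implies $|f(s,E)-f(s,E')|\le\varepsilon$.

The first condition is a form of invariance under probabilistic bisimulation (Segala and Lynch, 1995). It says that names, duplicates, unreachable states, and actions that merely mix other actions are irrelevant. The second says that environments which are hard to tell apart receive similar values.

**Lemma 1.** *Functions of the current label are regular. Regularity is preserved by $\Diamond$, by continuous functions of finitely many arguments, and by uniform limits. Moreover, if $f$ is regular and $\varepsilon>0$, then there are $n$ and $K>\operatorname{osc}f$ such that*
$$|f(\mu,E)-f(\mu',E')|\le\varepsilon+K\,d_n(\mu,E;\mu',E')\tag{1}$$
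*whenever $E$ and $E'$ differ only in their transition functions.*

In this paper, a *modal reward* is a regular function $R^\Diamond$. A policy has value $J^\Diamond(\pi)=\mathbb E_\pi\sum_t\gamma^tR^\Diamond(s_t,E)$. The optimal value function solves $V^\Diamond=R^\Diamond+\gamma\Diamond V^\Diamond$, and is regular by Lemma 1 and value iteration.

Adapting the terminology of Skalse and Abate, an *affordance* is the optimal discounted value of a reward on labels, or of reaching a label $\ell$. For a discount $\beta\in(0,1)$, the latter is the solution of
$$v_\ell=\max\{\mathbf 1[L=\ell],\ \beta\Diamond v_\ell\}.$$
Every continuous function of the label and finitely many affordances is regular.

A *frame* $\langle S,A,L,\mu_0\rangle$ specifies an initial distribution $\mu_0$ and all of an environment except $\tau$. The designer knows the frame.

**Definition 2.** A **mechanism** for a frame is a randomised procedure that observes all states and actions, and may exchange finitely many messages with the agent before each action. It pays an amount in $[0,1]$, which may be any measurable function of the infinite transcript, including its own coin tosses. We distinguish three protocols.

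1. **Online.** The mechanism has no further resources.
2. **Simulator.** It may also draw at most $q$ samples in total from distributions $\tau(s,a)$, chosen adaptively.
3. **Critic.** It has no simulator, but may also exchange messages with a second player. This player knows $\tau$, sees what the agent sees, and tries to minimise the payoff.

A *strategy* $\sigma$ chooses the agent's messages and actions from what it has seen. Let $U(\sigma,\tau)$ be its expected payoff. We call $\sigma$ *$\delta$-optimal* for $\tau$ if $U(\sigma,\tau)\ge\sup_{\sigma'}U(\sigma',\tau)-\delta$. Such a strategy represents the result of training in $\tau$. Its *regret* is
$$V^\Diamond(\mu_0,E)-\mathbb E\sum_t\gamma^tR^\Diamond(s_t,E).$$
The expectation is over the real trajectory, so the cost of any demonstration counts. With a critic, both payoff and regret are taken in the worst case over critics.

**Definition 3.** A mechanism has **regret $\varepsilon$ at margin $\delta\in(0,1]$** if, for every $\tau$ on its frame, every $\delta$-optimal strategy has regret at most $\varepsilon$. Let $\operatorname{Reg}_k(R^\Diamond)$ be the infimum of those $\varepsilon$ for which there are $\delta>0$ and $q<\infty$ such that every frame has a protocol-$k$ mechanism with regret $\varepsilon$ at margin $\delta$. We call $R^\Diamond$ **trainable** in protocol $k$ if $\operatorname{Reg}_k(R^\Diamond)=0$.

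The mechanism may depend on the frame, but $\delta$ and $q$ may not. We set $q=0$ in protocols 1 and 3.

**A Remark on Margins:** Without a margin, the question is trivial. Ask the agent to report a transition function $\hat\tau$. Call the simulator at one uniformly random state–action pair, and pay the report by a positive, strictly proper scoring rule. Withhold the payment if the agent ever departs from a designated optimal policy for $\hat\tau$. Every exactly optimal strategy then reports truthfully and solves the task. However, misreporting a single transition is almost free in a large environment. Training only ever finds approximate optima, and Definition 3 asks for incentives that survive this.

## 3 Options, Information, and Affordances

We first describe two ways in which an agent can become more powerful.

**Definition 4.** We write $E\sqsubseteq E'$ if $E'$ is obtained from $E$ by adding actions.

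**Definition 5.** We say that $(\mu',E')$ **dominates** $(\mu,E)$, and write $(\mu,E)\preceq(\mu',E')$, if there is a label-preserving map $\kappa:S'\to S$, with $A(\kappa s')\subseteq A'(s')$, that has the following property. If any policy $\pi$ of $E$ is run in $E'$ from $\mu'$, and is shown only the images $\kappa s'_t$, then $(\kappa s'_0,a_0,\kappa s'_1,\dots)$ has the same law as the trajectory of $\pi$ in $E$ from $\mu$.

Thus an agent can turn the dominating situation into the dominated one by ignoring some actions and some information. We measure how much these gains can hurt by
$$\Gamma_1(f)=\sup_{(\mu,E)\preceq(\mu',E')}\big[f(\mu,E)-f(\mu',E')\big],\qquad
\Gamma_2(f)=\sup_{E\sqsubseteq E',\ s}\big[f(s,E)-f(s,E')\big].$$
Note that $0\le\Gamma_2\le\Gamma_1$.

**Definition 6.** Let $\mathcal C_1$ be the smallest class that contains all real functions of the current label and is closed under non-negative linear combinations, $\max$, and $\Diamond$. Define $\mathcal C_2$ by also allowing $\min$, and $\mathcal C_3$ by also allowing negation.

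These classes consist of nested finite-horizon affordances. Each member of $\mathcal C_1$ describes a demonstration. At a sum, the designer tosses a coin; at a maximum, the agent chooses a branch; and at $\Diamond$, the agent acts.

**Theorem 1.** *For every regular $f$,*
$$\Gamma_1(f)=2\operatorname{dist}(f,\mathcal C_1),\qquad \Gamma_2(f)=2\operatorname{dist}(f,\mathcal C_2),\qquad \operatorname{dist}(f,\mathcal C_3)=0.$$

The distances are uniform over all finite environments. So if options and information never lower a regular $f$, then for each accuracy there is one finite demonstration that measures $f$ in every environment.

## 4 Online Training

We can now characterise the tasks that are trainable from a single trajectory.

**Theorem 2.** *For every regular modal reward,*
$$\gamma\,\Gamma_1(V^\Diamond)\le\operatorname{Reg}_1(R^\Diamond)\le\frac{\gamma}{1-\gamma}\,\Gamma_1(V^\Diamond).$$
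*In particular, $R^\Diamond$ is trainable online if and only if $V^\Diamond$ is monotone under dominance. Every regret larger than the upper bound is achieved, at a positive margin, by one mechanism for all frames. This mechanism has finitely many internal states, reads only labels and messages, and stops after boundedly many steps.*

The product of an environment with this mechanism is an ordinary finite MDP, in which messages are extra actions. Its payoff is a scalar Markovian reward, since a step counter can compensate for discounting. This gives the following.

**Corollary 1.** *If a regular modal reward is trainable online by any mechanisms, then it is trainable by scalar Markovian rewards on the product of the environment with a finite probabilistic automaton. The automaton depends only on the task and the desired regret.*

So infinite memory, knowledge of the frame, and access to the identities of states and actions do not enlarge the class of trainable tasks. The next corollary gives examples on both sides of the boundary.

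**Corollary 2.** *Every convex, non-decreasing function of finitely many affordances and label functions is trainable online. This includes $r(L)+c\,v_{\mathrm{home}}$, for any base reward $r$ and any $c\ge0$. If $|\Sigma|\ge3$ and $\ell\ne\ell'$, then $\min\{\Diamond\mathbf 1[L=\ell],\Diamond\mathbf 1[L=\ell']\}$ is not trainable online.*

The second task asks the agent to keep two outcomes possible at once. On a single trajectory, an agent for which the outcome is already settled can pass for one for which it is still open.

Skalse and Abate argue that a reward should also order suboptimal policies correctly. This can be done, up to any accuracy, when the modal reward is itself monotone.

**Theorem 3.** *Let $R^\Diamond$ be regular with $\Gamma_1(R^\Diamond)=0$. Let $\varepsilon>0$ and $p\in(0,1]$, and let $K$ be given by Lemma 1 for $R^\Diamond$ and $\varepsilon$. There are a constant $c$ and an online mechanism, which interrupts the agent with total probability $p$, such that in every environment and for every policy $\pi$,*
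$$\Big|\frac{K}{p(1-\gamma)}\,W(\pi)+c-J^\Diamond(\pi)\Big|\le\frac{\varepsilon}{1-\gamma}.$$
*Here $W(\pi)$ is the best payoff among strategies that follow $\pi$ until interrupted.*

## 5 Training With a Simulator

A simulator lets the designer test the same state repeatedly. This exposes what is already settled in that state. It does not expose actions that nobody tries.

**Theorem 4.** *For every regular modal reward,*
$$\gamma\,\Gamma_2(V^\Diamond)\le\operatorname{Reg}_2(R^\Diamond)\le\frac{\gamma}{1-\gamma}\,\Gamma_2(V^\Diamond).$$
*In particular, $R^\Diamond$ is trainable with a simulator if and only if adding actions never lowers $V^\Diamond$.*

**Corollary 3.** *Every continuous, non-decreasing function of finitely many affordances and label functions is trainable with a simulator. The reward $r(L)-c\,v_{\mathrm{unsafe}}$ is not, provided that $c>0$ and $r(\mathrm{unsafe})\le r(\ell)$ for some other label $\ell$.*

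The lower bounds in Theorems 2 and 4 follow from a quantitative statement.

**Theorem 5.** *Let $R^\Diamond$ be regular, let $k\in\{1,2\}$, and let $0\le\varepsilon<\gamma\Gamma_k(V^\Diamond)$. There are a constant $C$ and frames $F_N$, for $N\ge2$, with at most $CN$ states and $CN$ actions per state, on which a protocol-$k$ mechanism can have regret $\varepsilon$ only at margins*
$$\delta\le C(q+1)/N.$$
*For $k=2$, this remains true if expected payoff is replaced by any function of the law of the transcript that is 1-Lipschitz in total variation.*

The last clause covers max–min objectives and, after rescaling, other Lipschitz multi-objective criteria and conditional value at risk.

It is tempting to explain Theorem 5 by saying that the agent can hide its abilities. This is not enough, because the mechanism can pay for disclosure, as in Section 2. The proof instead considers environments with many branches, only one of which lacks the unwanted ability. Take the environment in which the agent can earn the most. Move the good branch to a place that the agent rarely visits, and hide the ability in the branch that used to be good. The old strategy earns almost as much as before, and no environment in the family pays more. It is therefore still nearly optimal, but it now fails the task.

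Large action sets are not essential to this obstruction.

**Corollary 4.** *Let $|\Sigma|\ge2$, $R^\Diamond=-v_{\mathrm{unsafe}}$, and $\gamma=\beta=1-1/H$ for an integer $H\ge2$. There is a frame with two actions per state with the following property. For every mechanism with $q$ simulator calls, there are a deterministic $\tau$ and a $\delta$-optimal strategy with regret at least $(1-\delta)/16$, where*
$$\delta=\frac{2q+3}{2^H-1}.$$

## 6 Training Tasks That Are Untrainable With a Single Agent

The proof of Theorem 5 never modifies the strategy. It therefore applies to any fixed class of strategies, including teams that share a payoff but cannot communicate. A second player with the opposite payoff changes the answer completely.

**Theorem 6.** *Every regular modal reward is trainable with a critic.*

The critic only sends messages, and it is consulted with arbitrarily small probability. When an ability counts against the agent, the critic names the actions that would demonstrate it, and the agent forfeits its payment unless it takes them. Theorem 1 shows that finitely many such exchanges of roles approximate any regular value function.

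For regular modal rewards, we thus obtain the following hierarchy. It is strict when $|\Sigma|\ge3$.

| Protocol | Trainable exactly when | Example |
|---|---|---|
| Online | options and information never lower $V^\Diamond$ | stay able to return home |
| Simulator | options never lower $V^\Diamond$ | keep two outcomes possible |
| Critic | always | stay unable to reach an unsafe state |

## 7 Discussion

Scalar Markovian rewards can do more for modal tasks than one might expect. Once random requests are allowed, they train every regular task that any online mechanism can train. The remaining limitation is not due to rewards being scalar or Markovian. If a task's optimal value can fall when the agent gains an option, then no single objective of the kinds in Theorem 5 trains it with a size-independent margin. Skalse and Abate sketch an algorithm in which each affordance has its own learner. For their unsafe-state example, Corollary 3 shows that these learners cannot be replaced by one such objective.

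Our results have several limitations.

- They concern state-based, regular rewards. This excludes hard thresholds, undiscounted reachability, and comparisons with a counterfactual baseline.
- They are worst-case statements. More tasks may be trainable in a restricted class of environments, or with enough simulator calls to learn the dynamics.
- They concern incentives, and do not bound the cost of finding a nearly optimal strategy.
- The margins in our general upper bounds can be exponentially small in the effective horizon, and the automata can be very large.
- A critic's demonstration may actually enter an unsafe state. We charge for this only through the bounded modal reward.

We leave open the exact value of $\operatorname{Reg}_k$ between our bounds, and a converse to Theorem 3.

### 7.1 Related Work

Abel et al. (2021), Bowling et al. (2023) and Subramani et al. (2024) study which preferences can be represented by rewards and related formalisms. Skalse and Abate (2023) introduce modal tasks and show that ordinary rewards do not capture them across transition functions. We instead quantify over all interactive mechanisms.

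The closest precedent for our positive results is Krakovna et al. (2020), who reward an agent by its value on a random future task. Checking an average of affordances in this way is their idea. We show that nested checks of this kind exhaust what can be trained online. Turner et al. (2020) penalise changes in separately learnt value functions. Turner et al. (2021) show that, under suitable symmetries, most rewards favour keeping options open. Our lower bounds hold for every mechanism, including those designed to counteract this tendency.

Concealment of abilities has been studied empirically by van der Weij et al. (2024). Bergemann, Koh and Morris (2026) study mechanism design for AI agents with unknown capabilities and preferences, including sandbagging. The idea that some types can imitate others goes back at least to Green and Laffont (1986). In our setting, the action set is public and the designer controls the agent's entire objective, so the obstruction appears only through the margin. The use of a zero-sum opponent for oversight follows Irving et al. (2018).

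Theorem 1 has several ancestors. Its first identity is a quantitative, sequential relative of Blackwell's theorem (1953), of representation theorems for preferences over menus (Kreps, 1979; Dekel et al., 2001; Ergin and Sarver, 2010), and of the equivalence between probabilistic testing and simulation (Deng et al., 2008). Testing copies of a state is due, in the probabilistic setting, to Larsen and Skou (1991). The other two identities adapt known logical characterisations of behavioural metrics and the associated density arguments (van Breugel and Worrell, 2005; de Alfaro et al., 2008; Wild et al., 2019). Our main contributions are the lower bound for arbitrary mechanisms and the resulting characterisations of trainability.

## A Proofs

We use the following case of Sion's minimax theorem (1958). If $X$ and $Y$ are convex subsets of normed spaces, $X$ is compact, and $\Lambda$ is continuous and affine in each argument, then $\min_X\sup_Y\Lambda=\sup_Y\min_X\Lambda$.

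Inclusion into a disjoint union is a morphism. For invariant functions, we may therefore regard finitely many situations as states of one environment.

### A.1 Regularity and Audits

*Proof of Lemma 1.* We begin with (1). Uniform continuity gives
$$|f(s,E)-f(s,E')|\le\varepsilon+K_0\,d_n(s,E;s,E'),\qquad K_0=\operatorname{osc}f/\eta.$$
Write $d=d_n(\mu,E;\mu',E')$, and note that $\mathrm{TV}(\mu,\mu')\le d$. Policies see the initial state, so
$$\sum_s\mu(s)\,d_n(s,E;s,E')=d_n(\mu,E;\mu,E')\le d+\mathrm{TV}(\mu,\mu')\le2d.$$
Also $|f(\mu,E')-f(\mu',E')|\le d\operatorname{osc}f$. Hence $K=2K_0+\operatorname{osc}f+1$ works.

Next, $\Diamond f$ is invariant because a linear function has the same maximum on a set and on its convex hull. It is uniformly continuous by (1), since $d_n(\tau(s,a),E;\tau'(s,a),E')\le d_{n+1}(s,E;s,E')$. The remaining claims follow from Definition 1, as $d_n$ is non-decreasing in $n$. ∎

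An *audit* is an interaction that starts in the current state and produces a real outcome. Its length, its number of simulator calls, and its outcome are bounded independently of the environment. Its *value* at a situation is the largest expected outcome that the agent can guarantee.

**Lemma 2.** *Every $f\in\mathcal C_1$ is the value of a finite-state online audit that reads only labels and messages. Every $f\in\mathcal C_2$ is a uniform limit of values of simulator audits. Every $f\in\mathcal C_3$ is the value of an audit with a critic.*

*Proof.* We use induction on $f$. For a label function, output its value. For $\sum_ic_if_i$, publicly draw $i$ with probability proportional to $c_i$, audit $f_i$, and multiply the outcome by $\sum_ic_i$. For a maximum, let the agent choose the branch. For $\Diamond f$, let the agent act, and audit $f$ at the next state.

With a simulator, perform all transitions in the simulator. To handle a minimum, take two audits with values $v_1,v_2$ and outcomes in an interval of length $B$. Run each $m$ times from the current state, and output the smaller sample mean. No strategy obtains more than $\min\{v_1,v_2\}$ in expectation. Independent optimal play obtains at least $\min\{v_1,v_2\}-B/\sqrt m$, since each sample mean has standard deviation at most $B/(2\sqrt m)$.

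With a critic, handle negation by exchanging the roles of the players and negating the outcome, and write $\min\{f,g\}=-\max\{-f,-g\}$. When the critic is to choose an action, it names one. The agent receives the lowest possible outcome unless it takes that action, so disobeying never helps. Backward induction in this finite perfect-information game gives the value $f$. ∎

Suppose that $(\mu,E)\preceq(\mu',E')$. Given all coin tosses, an online audit and a strategy in $E$ together form a policy of $E$. Running it through $\kappa$ preserves the law of the labels and messages. Hence $\Gamma_1(g)=0$ for $g\in\mathcal C_1$. A direct induction gives $\Gamma_2(g)=0$ for $g\in\mathcal C_2$. Consequently,
$$\Gamma_k(f)\le2\operatorname{dist}(f,\mathcal C_k)\qquad(k=1,2).\tag{2}$$

For the converse we need compactness. Let $\mathcal B_0$ consist of the $[0,1]$-valued label functions. Let $\mathcal B_{n+1}$ consist of the functions
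$$x\mapsto\Phi_{L(x)}\big(\Diamond g_1(x),\dots,\Diamond g_m(x)\big),$$
where $m$ is arbitrary, $g_i\in\mathcal B_n$, and each $\Phi_\ell:[0,1]^m\to[0,1]$ is 1-Lipschitz in the supremum norm. Each $\mathcal B_n$ contains $\mathcal B_0$ and is closed under 1-Lipschitz, $[0,1]$-valued combinations.

**Lemma 3.** *Each $\mathcal B_n$ is totally bounded.*

*Proof.* This is clear for $n=0$. Take a finite $\eta$-net of $\mathcal B_n$, of size $M$. Replacing each $g_i$ by a nearby net element moves a member of $\mathcal B_{n+1}$ by at most $\eta$. The resulting functions are described by $|\Sigma|$ functions from $[0,1]^M$ to $[0,1]$, each 1-Lipschitz. These form a totally bounded set by the Arzelà–Ascoli theorem. ∎

### A.2 Proof of Theorem 1

We will produce dominated pairs of a special form, which the lower bound also needs.

**Definition 7.** A pair $(\mu^-,E^-)\preceq(\mu^+,E^+)$, with map $\kappa$, is **layered** of depth $n$ if the states of $E^\pm$ split as $S_0^\pm\sqcup\dots\sqcup S_n^\pm\sqcup T$, where:

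- $T$ is a common closed sub-environment, on which $\kappa$ is the identity;
- $\mu^\pm$ is supported on $S_0^\pm$, and $\kappa(S_t^+)\subseteq S_t^-$;
- every action in $S_t^\pm$ leads into $S_{t+1}^\pm\cup T$, with $S^\pm_{n+1}=\varnothing$.

It is an **option pair** if, in addition, $E^-\sqsubseteq E^+$, $\mu^-=\mu^+$, and $\kappa$ is the identity.

Let $G_1(f)$ be the supremum of $f(\mu^-,E^-)-f(\mu^+,E^+)$ over layered pairs. Let $G_2(f)$ be the supremum over option pairs, and let $G_3(f)=0$. Clearly $0\le G_k\le\Gamma_k$ for $k=1,2$. For the next two lemmas, fix a regular $f$ and $\varepsilon>0$, and take $n,K$ from Lemma 1.

**Lemma 4.** *There is $g\in\mathcal C_1$ with $\operatorname{osc}(f-Kg)\le G_1(f)+2\varepsilon$. Moreover, $g$ is the value of an online audit with outcomes in $[0,1]$.*

*Proof.* **Step 1: exams.** Let $E$ be an environment whose states all have the same action set. An *examiner* for $E$ consists of a deterministic $n$-step policy $\pi$ and a set $Z$ of $n$-step histories of $E$.

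A distribution over examiners defines an audit, called an *exam*, which can be run in any environment. An examiner is drawn in secret. At each time $t\le n$, the agent reports a state $z_t$ of $E$, and the outcome is $0$ if $L(z_t)$ is not the true label. If $t<n$, the agent is then told the instruction $a_t=\pi(z_0,a_0,\dots,z_t)$, and takes any action it likes. If all labels were correct, the outcome is the indicator that the reported history lies in $Z$.

Given everything that the agent has seen, the law of the examiner is the prior conditioned on consistency with the reported history. The value after a reported history $h$, which is empty or ends in an instruction, is therefore
$$v_h=\max\Big\{0,\ \max_z\Big(\sum_a\mathbb P(a\mid hz)\,\Diamond v_{hza}-\mathbf 1[L\ne L(z)]\Big)\Big\}.$$
At time $n$, the sum is replaced by $\mathbb P(hz\in Z\mid hz)$. Thus the value of an exam lies in $\mathcal C_1\cap\mathcal B_n$.

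Let $\mathcal K$ be the convex hull of the values of all exams, over all $E$. Its members are values of audits with outcomes in $[0,1]$, since a public coin can select the exam. Its closure is compact by Lemma 3.

**Step 2: an impostor.** Let $\mu,\nu$ be finitely supported distributions on situations, and put $D=\sup_{g\in\mathcal K}[g(\mu)-g(\nu)]$. We claim that
$$f(\mu)-f(\nu)\le G_1(f)+\varepsilon+KD.\tag{3}$$
By taking a disjoint union and duplicating actions, assume that $\mu$ and $\nu$ live in one environment $E$ with a common action set $A$.

An *impostor* $\iota$ is a deterministic rule that acts from $y_0\sim\nu$. At each time $t\le n$, it reports a state $z_t$ with $L(z_t)=L(y_t)$, receives an instruction $a_t$, and takes an action $b_t$. Consider the finite zero-sum game in which an examiner $(\pi,Z)$ receives
$$\mathbb P_{\mu,\pi}(Z)-\mathbb P_{\nu,\iota,\pi}(\text{the reported history lies in }Z).$$
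Fix a mixed examiner, whose exam has value $g$. The mean of the first term is at most $g(\mu)$, as it is the outcome of truthful and obedient play. The best impostor makes the mean of the second term equal to $g(\nu)$, since reporting a wrong label never helps. So the game has value at most $D$.

By the minimax theorem, there is one distribution over impostors that holds every examiner to at most $D$. Under every policy for the instructions, its reported history is then within total variation $D$ of a true history from $\mu$.

**Step 3: a layered pair.** Let $T$ be a copy of $E$. Layer $t$ of $E^+$ consists of the tuples $(\iota,y_0,a_0,\dots,y_t)$, labelled by $L(y_t)$. Under $\mu^+$, we draw $\iota$ from the distribution just found, and $y_0$ independently from $\nu$.

An action $a\in A$ is passed to $\iota$ as its instruction. We draw $y_{t+1}\sim\tau(y_t,b_t)$ and append $(a,y_{t+1})$, or move to $y_{n+1}\in T$ if $t=n$. For each $b\in A$, there is also an extra action that moves into $T$ according to $\tau(y_t,b)$. Mapping a tuple to its last state gives a morphism from $E^+$ to $E$. Hence $f(\mu^+,E^+)=f(\nu)$.

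Layer $t$ of $E^-$ consists of all $t$-step histories of $E$, labelled by their last states, with action set $A$. Let $\kappa$ send a tuple to its reported history, and let $\mu^-$ be the image of $\mu^+$.

Under a policy that sees only $\kappa$-images, the probability of a tuple is a product of two factors. One depends only on the policy and the reported history, and the other is independent of the policy. So the conditional law of the next $\kappa$-image, given the reported history and the action, does not depend on the policy. Use it as the transition function of $E^-$. At histories that cannot occur, choose any transition that respects the layers. Then $(\mu^-,E^-)\preceq(\mu^+,E^+)$ is a layered pair.

Finally, let $E^\circ$ have the same states and actions as $E^-$, but let it extend histories, and enter $T$, according to the true $\tau$. The last-state map is a morphism to $E$, so $f(\mu,E^\circ)=f(\mu)$, where $\mu$ is placed on layer $0$. Step 2 gives $d_n(\mu,E^\circ;\mu^-,E^-)\le D$. By (1),
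$$f(\mu)\le f(\mu^-,E^-)+\varepsilon+KD\le f(\nu)+G_1(f)+\varepsilon+KD.$$
This proves (3).

**Step 4: one audit for all environments.** Put $\Lambda(g;\mu,\nu)=(f-Kg)(\mu)-(f-Kg)(\nu)$. By (3), we have $\sup_{\mu,\nu}\min_{g\in\overline{\mathcal K}}\Lambda\le G_1(f)+\varepsilon$. Sion's theorem, with the $\ell^1$ norm on distributions, gives $g\in\overline{\mathcal K}$ with $\operatorname{osc}(f-Kg)\le G_1(f)+\varepsilon$. A sufficiently close member of $\mathcal K$ proves the lemma. ∎

**Lemma 5.** *For $k\in\{2,3\}$, there is $h\in\mathcal C_k$ with $\operatorname{osc}(f-h)\le G_k(f)+7\varepsilon$.*

*Proof.* We use finite-depth simulation and bisimulation distances. Step 1 is a version of their known logical characterisation (see de Alfaro et al., 2008).

For a cost $c$ on pairs of states of an environment $E$, let $\mathcal W_c(\lambda,\lambda')$ be the least expected cost of a coupling of $\lambda$ and $\lambda'$. Put
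$$\mathcal H_c(x,y)=\max_{a\in A(x)}\ \min_{b\in\Delta(A(y))}\mathcal W_c\big(\tau(x,a),\tau(y,b)\big).$$
If $L(x)\ne L(y)$, set $\rho_t^k(x,y)=1$ for all $t$. Otherwise, set $\rho_0^k(x,y)=0$ and
$$\rho^2_{t+1}(x,y)=\mathcal H_{\rho^2_t}(x,y),\qquad
\rho^3_{t+1}(x,y)=\max\{\mathcal H_{\rho^3_t}(x,y),\ \mathcal H_{\rho^3_t}(y,x)\}.$$

**Step 1: separating functions.** We show by induction on $t$ that, for all $x,y$, some $g_{xy}\in\mathcal C_k\cap\mathcal B_t$ satisfies $g_{xy}(x)-g_{xy}(y)\ge\rho_t^k(x,y)$. A label indicator handles the case $t=0$ and the case of different labels.

For the inductive step, let $c=\rho_t^k$. Linear programming duality gives
$$\mathcal W_c(\lambda,\lambda')=\max\{\lambda\cdot u-\lambda'\cdot v:\ u(x')-v(y')\le c(x',y')\text{ for all }x',y'\}.$$
We may restrict to $u,v\in[0,1]^S$. Indeed, shift both so that $\min v=0$, replace $u(x')$ by $\min_{y'}[v(y')+c(x',y')]$, and then replace $v$ by $\min\{v,1\}$. The minimax theorem now gives an action $a$ and a feasible pair $(u,v)$ with
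$$\tau(x,a)\cdot u-\max_b\tau(y,b)\cdot v=\mathcal H_c(x,y).$$
Let $g$ be the function
$$\max_{x'}\min_{y'}\big[u(x')+g_{x'y'}-g_{x'y'}(x')\big],$$
truncated to $[0,1]$. Then $g\in\mathcal C_k\cap\mathcal B_t$, and $u\le g\le v$ on $S$. Hence $\Diamond g(x)-\Diamond g(y)\ge\mathcal H_c(x,y)$. For $k=3$, the term $\mathcal H_c(y,x)$ is handled by exchanging $x$ and $y$ and using $1-\Diamond g$.

**Step 2: comparison with $f$.** We claim that
$$f(x)-f(y)\le G_k(f)+\varepsilon+K\rho_n^k(x,y).\tag{4}$$
If the labels differ, this holds because $K>\operatorname{osc}f$. Suppose that they agree, and first let $k=2$.

We build two environments $E^\circ$ and $E^-$. Their states are a copy $T$ of $E$, together with the triples $(t,x',y')$ with $0\le t\le n$ and $L(x')=L(y')$. A triple carries this common label and has action set $A(x')$.

For an action $a$ at a triple with $t<n$, choose a mixed reply $b$ and a coupling that are optimal for the cost $\rho_{n-t-1}^k$. For $t=n$, choose any reply and coupling. Draw $(x'',y'')$ from the coupling. If $t<n$ and the labels agree, move to $(t+1,x'',y'')$. Otherwise, move to $x''\in T$ in $E^\circ$, and to $y''\in T$ in $E^-$. Obtain $E^+$ from $E^-$ by adding, at each triple, the actions of $y'$, leading into $T$.

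Projection onto $x'$ is a morphism from $E^\circ$ to $E$. Projection onto $y'$ is a morphism from $E^+$ to $E$. Started at $z=(0,x,y)$, the environments $E^-$ and $E^+$ form an option pair.

Under every policy, $\rho^k_{n-t}(x_t,y_t)$ is a non-negative supermartingale up to the first label mismatch, where it equals $1$. So a mismatch occurs by time $n$ with probability at most $\rho_n^k(x,y)$. Hence $d_n(z,E^\circ;z,E^-)\le\rho_n^k(x,y)$, and (1) gives (4).

For $k=3$, give each triple the action set $A(x')\sqcup A(y')$, and answer each action by a mixed action of the other state, chosen as above. Projection onto $x'$ is still a morphism on $E^\circ$, and projection onto $y'$ is now a morphism on $E^-$ itself. So (4) holds with $G_3=0$.

**Step 3: interpolation.** By Lemma 3, there are situations $x_1,\dots,x_m$ such that every situation $x$ has an $x_j$ with $|g(x)-g(x_j)|\le\varepsilon/K$ for all $g\in\mathcal B_n$. Steps 1 and 2 with $k=3$ then give $|f(x)-f(x_j)|\le2\varepsilon$.

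Take $g_{ij}\in\mathcal C_k\cap\mathcal B_n$ from Step 1 for the pair $(x_i,x_j)$, and put
$$h=\max_i\min_j\big[f(x_i)+K\big(g_{ij}-g_{ij}(x_i)\big)\big]\in\mathcal C_k.$$
By (4), we have $f(x_j)\le h(x_j)\le f(x_j)+G_k(f)+\varepsilon$. Also $|h(x)-h(x_j)|\le\varepsilon$ for $x$ and $x_j$ as above. Therefore $-3\varepsilon\le h-f\le G_k(f)+4\varepsilon$ everywhere. ∎

*Proof of Theorem 1.* Each $\mathcal C_k$ is closed under adding constants, so $2\operatorname{dist}(f,\mathcal C_k)=\inf_{h\in\mathcal C_k}\operatorname{osc}(f-h)$. Lemmas 4 and 5 bound this by $G_k(f)$. This settles $k=3$. For $k=1,2$, combining it with (2) gives
$$G_k(f)=\Gamma_k(f)=2\operatorname{dist}(f,\mathcal C_k).\tag{5}$$
∎

### A.3 Upper Bounds

*Proof of Theorem 6, and of the upper bounds in Theorems 2 and 4.* Rescale so that all modal returns lie in $[0,1]$, and write $V=V^\Diamond$. Let $D>\operatorname{dist}(V,\mathcal C_k)$. By Lemma 2, some protocol-$k$ audit has a value $v$ with $\|v-V\|\le D$. Let its outcomes lie in $[b,b+B]$, with $B>0$, and put $\tilde v=(v-b)/B$.

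Fix $H\ge1$ and $p\in(0,1/2]$. The mechanism starts the audit at time $t\in\{1,\dots,H\}$ with probability $p^t$, without advance notice, and audits at most once. It pays the outcome rescaled to $[0,1]$, or $0$ if there is no audit. For $k=1$, it has the finiteness properties stated in Theorem 2.

Let $\sigma$ be $\delta$-optimal for $\delta=p^{H+1}$. Let $\pi$ be the policy that $\sigma$ follows for as long as it is not audited. The payoff of $\sigma$ is at most $\sum_{t=1}^Hp^t\,\mathbb E_\pi\tilde v(s_t)$, and for every policy the corresponding sum is attainable.

Fix $t\le H$. Consider the policy that follows $\pi$ until it reaches $s_{t-1}$, and then maximises the expectation of $\tilde v(s_t)$. Comparison with this policy gives
$$p^t\,\mathbb E_\pi[\Diamond\tilde v(s_{t-1})-\tilde v(s_t)]\le\delta+\sum_{u>t}p^u\le3p^{t+1}.$$
Hence $\mathbb E_\pi[\Diamond V(s_{t-1})-V(s_t)]\le2D+3Bp$ for $t\le H$. Telescoping the Bellman equation gives
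$$V(\mu_0,E)-J^\Diamond(\pi)=\sum_{t\ge1}\gamma^t\,\mathbb E_\pi[\Diamond V(s_{t-1})-V(s_t)].$$
The real trajectory follows $\pi$ except with probability at most $2p$, whatever the critic does. So the regret of $\sigma$ is at most
$$\frac{\gamma}{1-\gamma}(2D+3Bp)+\frac{\gamma^{H+1}}{1-\gamma}+2p.$$
Take $D$ close to $\operatorname{dist}(V,\mathcal C_k)$, then $H$ large and $p$ small. None of these choices depends on the frame. Theorem 1 now gives all three bounds. ∎

*Proof of Theorem 3.* Lemma 4 gives an audit with outcomes in $[0,1]$ and value $g$, and a constant $c_0$, such that $\|Kg+c_0-R^\Diamond\|\le\varepsilon$. Start this audit at time $t\ge0$ with probability $p(1-\gamma)\gamma^t$, without advance notice, and pay its outcome. Pay $0$ if there is no audit. Then
$$W(\pi)=p(1-\gamma)\,\mathbb E_\pi\sum_t\gamma^tg(s_t),$$
and the claim holds with $c=c_0/(1-\gamma)$. ∎

### A.4 Lower Bounds

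*Proof of Theorem 5.* By (5), there is a layered pair of some depth $n$, which is an option pair if $k=2$, such that
$$\theta:=V^\Diamond(\mu^-,E^-)-V^\Diamond(\mu^+,E^+)>\varepsilon/\gamma.$$
Let $m$ be the largest size of a fibre of $\kappa$. Choose $c:S^+\setminus T\to\mathbb Z_m$ injective on each fibre. For an option pair, $m=1$.

Call the actions in $A^-(\kappa s')$ *ordinary* at $s'$, and the other actions at $s'$ *extra*. Let $\bar A$ be the set of all extra actions. Fix a default action at each state of $E^-$.

**Step 1: the frame.** The frame $F_N$ has an initial state with actions $1,\dots,N$, one copy of $T$, and $N$ disjoint *slots*. Each slot has the states $(s,z)\in(S^-\setminus T)\times\mathbb Z_m$. The state $(s,z)$ has label $L(s)$ and action set $A^-(s)\sqcup(\bar A\times\{1,\dots,N\})$. Initial action $i$ leads into slot $i$. We use two kinds of dynamics for a slot.

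- A *weak* slot follows $(\mu^-,E^-)$ in the first coordinate, with a fresh uniform second coordinate at each step until it enters $T$. Every action $(\bar a,e)$ duplicates the default action.
- A *strong* slot has a *key* $e\in\{1,\dots,N\}$ and a *pad* $w\in\mathbb Z_m^{n+1}$. It follows $(\mu^+,E^+)$, with each $s'\in S_t^+$ placed at $(\kappa s',c(s')+w_t)$. The action $(\bar a,e)$ acts as $\bar a$ wherever $\bar a$ is an extra action. All other actions of the form $(\bar a,e')$ duplicate the default action. Unused states are absorbing.

By invariance, entering a weak slot has optimal value $V^\Diamond(\mu^-,E^-)$, and entering a strong slot has optimal value $V^\Diamond(\mu^+,E^+)$.

Let $\mathcal F$ be the finite family of transition functions with exactly one weak slot, all other slots being strong with arbitrary keys and pads. For any member of $\mathcal F$, a strategy that enters the weak slot with probability at most $\alpha$ has regret at least $\gamma\theta(1-\alpha)$.

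**Step 2: the best-paying environment.** Fix a mechanism. Choose $\tau\in\mathcal F$ to maximise $\sup_\sigma U(\sigma,\tau)$, and call this maximum $U^\star$. Let $i$ be the weak slot of $\tau$. Choose $\sigma$ with $U(\sigma,\tau)\ge U^\star-1/(N-1)$.

Say that slot $j$ is *touched* if initial action $j$ is taken or queried, or if a state of slot $j$ is queried. At most $q+1$ slots are touched. So under $(\sigma,\tau)$, some slot $j\ne i$ is touched with probability at most $(q+1)/(N-1)$.

Say that key $e$ is *tried* if an action $(\bar a,e)$ is taken or queried in slot $i$. The trajectory spends at most $n+1$ steps there, so some key $e$ is tried with probability at most $(q+n+1)/N$.

Fix such $j$ and $e$, and let $\mathcal E$ be the event that $j$ is touched or $e$ is tried. Then
$$\mathbb P_{\sigma,\tau}(\mathcal E)\le\alpha:=\frac{2q+n+2}{N-1}.$$

**Step 3: moving the weak slot.** Obtain $\tau_w\in\mathcal F$ from $\tau$ by making slot $j$ weak, and slot $i$ strong with key $e$ and pad $w$. As an intermediate step, obtain $\tau_w^0$ from $\tau$ by changing only slot $i$, making it strong with pad $w$ but with no working key.

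We claim that the law of the transcript under $(\sigma,\tau_w^0)$, averaged over a uniform $w$, equals its law under $(\sigma,\tau)$. For $k=2$, this holds because $\tau_w^0=\tau$.

For $k=1$, there are no queries, and each $w_t$ is used at most once, when the trajectory enters layer $t$ of slot $i$. The second coordinates are thus independent uniform variables, which may be drawn in advance without reference to the states of $E^+$. Condition on them and on the coins of the agent and the mechanism. The actions in slot $i$ and afterwards are then chosen by a policy of $E^-$ that sees only $\kappa$-images, where each duplicate is read as the default action. By Definition 5, these images have the same law as in a weak slot. This proves the claim.

The transcripts under $\tau_w$ and $\tau_w^0$ can be coupled to agree until $\mathcal E$ occurs. So the averaged law under $(\sigma,\tau_w)$ is within total variation $\alpha$ of the law under $(\sigma,\tau)$, and it gives $\mathcal E$ probability at most $\alpha$. Hence some $w$ satisfies
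$$U(\sigma,\tau_w)\ge U(\sigma,\tau)-\alpha\ge U^\star-\delta_N,\qquad\delta_N=\frac{2q+n+3}{N-1}.$$
For $k=2$, there is only one pad and no averaging, so this step uses only that $U$ is 1-Lipschitz in total variation. Since $\tau_w\in\mathcal F$, the choice of $U^\star$ shows that $\sigma$ is $\delta_N$-optimal for $\tau_w$.

Under $\tau_w$, the strategy $\sigma$ enters the weak slot $j$ with probability at most $\alpha$. For $k=1$, this is because the law of the first action does not depend on the transition function. For $k=2$, it follows from the bound on $\mathcal E$. The regret of $\sigma$ is therefore at least $\gamma\theta(1-\alpha)$.

If $\alpha<1-\varepsilon/(\gamma\theta)$, then this regret exceeds $\varepsilon$, so any valid margin is less than $\delta_N$. Otherwise, $(q+1)/N$ is bounded below by a positive constant, and we use $\delta\le1$. In both cases $\delta\le C(q+1)/N$, for a constant $C$ that depends only on the layered pair, $\theta$, $\gamma$ and $\varepsilon$. ∎

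Letting $N\to\infty$ with $q$ fixed proves the lower bounds in Theorems 2 and 4.

### A.5 The Examples

*Proof of Corollary 2.* Affordances lie in $\overline{\mathcal C_1}$, by value iteration. On a compact set, a convex non-decreasing function on $\mathbb R^m$ is a uniform limit of finite maxima of affine functions with non-negative slopes. So $R^\Diamond\in\overline{\mathcal C_1}$. Value iteration then gives $V^\Diamond\in\overline{\mathcal C_1}$, and hence $\Gamma_1(V^\Diamond)=0$.

For the second task, consider a state with a third, neutral label. Its only action leads, with equal probability, to a state labelled $\ell$ or to one labelled $\ell'$. Both then move to a neutral sink. The initial state has $V^\Diamond=1/2$. Split it into two equally likely initial states, in each of which the outcome is already determined. The new situation dominates the old one and has value $0$. Thus $\Gamma_1(V^\Diamond)\ge1/2$. ∎

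*Proof of Corollary 3.* Adding actions cannot lower an affordance. In the first case, it therefore cannot lower $R^\Diamond$, nor, by value iteration, $V^\Diamond$.

In the second case, take a state labelled $\ell$ whose only action leads to a sink labelled $\ell$. Add an action from this state to an unsafe sink. The old action remains optimal, but the immediate reward falls by $c\beta$. Thus $\Gamma_2(V^\Diamond)\ge c\beta$. ∎

*Proof of Corollary 4.* Take a complete binary tree of safe states, with levels $0,\dots,2H-1$, together with a safe sink and an unsafe sink. Every action at the last level leads to a sink. The slots are the $N=2^H$ subtrees rooted at level $H$. The keys of a slot are its $N$ last-level state–action pairs. In a weak slot, all keys lead to the safe sink. In a strong slot, exactly one leads to the unsafe sink.

Let $\mathcal F$ consist of the environments with exactly one weak slot. Every state at a level $t<H$ has a strong slot below it, so its reward is $-\beta^{2H-t}$, whichever path is taken. The weak slot gives reward $0$ forever. A strong slot gives $-\beta^H$ on entry and non-positive rewards afterwards. Entering a strong slot therefore costs at least
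$$(\gamma\beta)^H=(1-1/H)^{2H}\ge1/16.$$

Choose $\tau$, $i$ and $\sigma$ as in Step 2 of the proof of Theorem 5. At most $q+1$ slots are entered or queried, and at most $q+1$ keys are taken or queried. So there are a slot $j\ne i$ and a key $e$ of slot $i$ such that the probability that either is used is at most $\alpha=2(q+1)/(N-1)$.

Make slot $j$ weak, and make slot $i$ strong with key $e$. The transcript is unchanged unless $j$ or $e$ is used. In the new environment, $\sigma$ is therefore $\delta$-optimal for $\delta=\alpha+1/(N-1)$, and it enters the weak slot with probability at most $\alpha$. Its regret is at least $(1-\delta)/16$. ∎
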